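# Rarity Defeats Hidden Confounding: The Exact Threshold for Causal Discovery with Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rare event can be associated with the state of a dynamical system merely because a hidden variable drives both. We determine when causation can nevertheless be detected from trajectories that end at their first event. The confounder is an unknown time-invariant Markov chain that may influence the state arbitrarily. At each step, the baseline event probability and the probability that the confounder changes add up to at most $p$. If the state-dependent part of the risk has lag-one autocorrelation at most $\rho$, we prove that the worst-case threshold for a detectable causal effect is

$$\exp\Big(-\frac{\kappa_*(\rho)+o(1)}{p}\Big),\qquad \kappa_*(\rho)=\arccos(\rho)\sqrt{\frac{1-\rho}{1+\rho}},\qquad p\to0 .$$

For static confounders, the exponent is exactly $\pi$ times larger. Above the threshold, an explicit nonparametric test detects every such effect, and a specified effect of size $\epsilon$ takes $O(\epsilon^{-2})$ trajectories, as it would without confounding. Below it, a causal and a non-causal system can generate identical data distributions. For static confounders, we also obtain conditional independence tests and recover the event's causal parents.

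## I. INTRODUCTION

Accidents and failures are studied in order to prevent them. Chiu, Kulkarni, and Sastry [1] proposed aligning independent trajectories at their first event, and testing whether the preceding state is atypical. Their aim was to guide controllers away from dangerous states. Such a controller helps only if the detected association is causal, which leads to the following question.

**Main Question (Q):** If a hidden process affects both the dynamics and the risk, can first-event data still reveal whether the state itself causes the event?

**Running Example:** Rain changes the traffic flow on a bridge and also makes collisions more likely. If weather is not recorded, flow and accidents are associated even when flow has no effect. A toll based on this association would prevent no accidents.

The usual remedies are unavailable here. There is no instrument or proxy, the dynamics are unknown, and no trajectory contains a second event for comparison.

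We show that rarity and time-invariance answer **Q** up to an exponentially small ambiguity. Consider the average of a function of the state $j$ steps before the event. Without a causal link, its dependence on $j$ is governed by the slow modes of the hidden chain, whatever the state dynamics are. We construct a filter that suppresses all these modes by an exponential factor, yet responds with a known sign to a causal effect. A matching construction shows that no method achieves a better exponent.

## II. RELATED WORK

### A. Causal Discovery for Time Series and Extremes

The test of [1], the conditional local independence test of [2], and recent Granger-type tests [3] condition only on observed variables. A hidden common cause can therefore make them reject. Heavy tails can identify causal structure despite confounding [4], [5], but we impose no tail condition. Separating time scales to remove slow confounders is familiar from air pollution studies [6]. We find the limit of that idea for first-event data.

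### B. Self-Controlled Designs

The case-crossover design [7] compares the state at an event with earlier states of the same unit. It has also been used as a fixed-effects method for nonrepeated events [8]. Serial dependence can bias it [9]. Shahn, Hernán, and Robins [10], whose question is closest to ours, give it an approximate causal interpretation for rare outcomes and exhibit a bias caused by hidden variables. To our knowledge, no earlier work determines how much bias is unavoidable.

### C. Duration and Panel Models

Standard single-spell identification results take the hidden frailty to be independent of the covariates [11], [12]. Arbitrary dependence is usually handled with repeated spells [13], [14]. Our statistic is an approximate moment condition in the sense of [15]. Polynomial approximation gives errors that are exponentially small in the panel length for average effects [16], [17]. In contrast, we observe one event per unit, let the confounder move, and find the exact exponent.

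Our proofs borrow the interpolation ideas of Sarason [18] and Clark [19], and testing by betting [20]. Complex analysis plays a similar role for mixtures in [21].

## III. PRELIMINARIES

Let $(U_t,X_t)_{t\ge0}$ be the path that the system follows in the absence of an event. The state $X_t\in\mathbb R^n$ is observed. The confounder $U_t$ is hidden and takes values in a standard Borel space. Given $\mathcal F_t=\sigma(U_{0:t},X_{0:t})$, the variable $U_{t+1}$ has law $P(U_t,\cdot)$ for an unknown kernel $P$. Nothing else is assumed about $X$. For example, $X_{t+1}$ may be any function of $X_t$, $U_{t+1}$, and independent noise.

The event follows step $t$ with probability $\lambda_tf_t$, where $\lambda_t=\lambda(U_t)$ and $f_t=f(X_t)$. Thus $f$ describes how an intervention on the state changes the risk. The index $T$ of the last state before the first event satisfies

$$\mathbb P(T=t\mid U,X)=\lambda_tf_tS_t,\qquad S_t:=\prod_{s<t}(1-\lambda_sf_s).$$

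We observe $N$ independent copies of $(T,X_{0:T})$, without censoring. For a fixed $M\ge2$ and a known $p\le1/M$, we assume:

- **(A1)** $\lambda(u)>0$ and $\lambda(u)+1-P(u,\{u\})\le p$ for all $u$.
- **(A2)** $1/M\le f\le M$, and almost surely $\lambda_t\le M\lambda_s$ for all $s,t$.

These models form the *dynamic class*. Those with $P=I$ form the *static class*. We set $\Gamma=1$ for the former and $\Gamma=\pi$ for the latter.

**Definition 1.** The null hypothesis is $H_0:f\equiv1$; a constant $f$ is absorbed into $\lambda$. With $r_t=f_t-1$ and $r_{-1}=0$, the *effect size* and the *persistence* of a model are, respectively,

$$\epsilon:=\mathbb E[r_T^2/f_T]^{1/2},\qquad \mathbb E[r_Tr_{T-1}/f_T]/\epsilon^2 .$$

**Running Example:** Here $U_t$ is the weather, which changes rarely on the time scale of the measurements. The effect size is the typical relative change in accident risk due to flow. The persistence is the lag-one autocorrelation of that change.

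To treat conditional tests at the same time, we introduce a reference function $g$. Throughout, *either $g\equiv1$, or the model is static and $1\le g\le M$*. Put $r=f/g-1$, and identify a function $h$ with the process $h(X_t)$. For adapted processes, with $a_{-1}=0$, define

$$\langle a,a'\rangle:=\mathbb E\sum_t\lambda_tg_tS_ta_ta'_t=\mathbb E\Big[a_Ta'_T\frac{g_T}{f_T}\Big],\qquad (Ka)_t:=a_t-\frac{a_t-a_{t-1}}{g_t}.$$

When $g\equiv1$, the operator $K$ is the unit delay, $\epsilon=\|r\|$, and the persistence is $\langle Kr,r\rangle/\|r\|^2$.

For a real power series $F(z)=\sum_jb_jz^j$, our statistic is

$$\Psi_g(h):=(F(K)h)_T .$$

It depends only on $X_{0:T}$. Let $Q$ be the killed kernel, $Q\varphi=(1-\lambda)P\varphi$. The next result says that filtering the observed trajectory amounts to filtering the hidden chain.

**Proposition 1.** *Suppose $\sum_j(1+j)|b_j|\le C_F$, and $|F(Q)\lambda|(U_t)\le\Delta\lambda_t$ almost surely for all $t$. Then, for each bounded $h$,*

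$$\big|\mathbb E\Psi_g(h)-\langle F(K)h,r\rangle\big|\le\Delta\langle|h|,1\rangle+\sqrt M\,C_F\,p\,\|h\|\,\|r\| .\tag{1}$$

*Proof:* See Appendix A.

Below, $c$ and $C$ denote positive constants that depend only on fixed parameters, and never on $p$, $N$, or the model.

## IV. METHODS

### A. Main Algorithm

For parameters $\alpha\in(0,\pi)$ and $a,\beta>0$, put $y=(1+z)/(1-z)$ and

$$B(z)=\frac{\Theta(y)}{(1+\beta+\beta y)^4},\qquad F(z)=\frac{(1-2z\cos\alpha+z^2)\,B(z)}{1-zB(z)}.\tag{2}$$

For the dynamic class, take $\Theta(y)=e^{-ay}$. For the static class, take $\Theta=\Theta_\eta$ with $\eta=p/(2-p)$, where

$$\Theta_\eta(y):=\frac{\cosh(\nu\arccos(\eta y))}{\cosh(\pi\nu/2)},\qquad\nu=a/\eta .\tag{3}$$

The factor $\Theta$ suppresses the hidden modes. The feedback form of $F$ controls the sign of the causal signal.

**Proposition 2.** *Fix $\rho\in(-1,1)$ and $0<\kappa<\Gamma\kappa_*(\rho)$. There are $\alpha,a,\beta,c_F,C_F>0$ such that, for all small $p$:*

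1. *$\sum_j(1+j)|b_j|\le C_F$;*
2. *every model in the class satisfies the hypothesis of Proposition 1 with $\Delta=pe^{-\kappa/p}$;*
3. *$\operatorname{Re}(F(z)+z)\ge\rho+c_F$ whenever $|z|=1$.*

*Proof:* See Appendix B.

> **Algorithm 1: Hypothesis Testing under Hidden Confounding**
>
> **Data:** Trajectories $(T^i,X^i_{0:T^i})$, a level $\delta$, probe functions $h_1,h_2,\dots$ with $|h_l|\le M$, weights $w_l>0$ summing to 1, and a constant $\tau>0$.
>
> 1. Compute the Taylor coefficients $b_j$ of (2), and set $\Delta=pe^{-\kappa/p}$.
> 2. $Z^i_l\leftarrow\sum_{j=0}^{T^i}b_jh_l(X^i_{T^i-j})-\Delta|h_l(X^i_{T^i})|$.
> 3. $E_N\leftarrow\sum_lw_l\prod_{i\le N}(1+\tau Z^i_l)$.
> 4. Reject $H_0$ at the first $N$ with $E_N\ge1/\delta$.

*Note on the baseline methods:* The statistic of [1] measures association. Suppose $f\equiv1$, the baseline risk is $p/2$ or $p$ with equal probability, and the state reveals which. Then that statistic stays bounded away from zero as $p\to0$. Comparing the last two states corresponds to $F(z)=1-z$, whose null mean in the static class is $\mathbb E[\lambda_Th(X_T)]$. These biases have orders $1$ and $p$, whereas that of (2) is exponentially small.

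### B. Theoretical Guarantees

The next two theorems hold for each class, with its own value of $\Gamma$.

**Theorem 1 (Detection Above the Threshold).** *Fix $\rho\in(-1,1)$ and $0<\kappa<\Gamma\kappa_*(\rho)$. There are $p_0,\tau,c>0$ such that, for $p\le p_0$:*

1. *Under any model in the class that satisfies $H_0$, the probability that Algorithm 1 ever rejects is at most $\delta$.*
2. *Suppose a model in the class has persistence at most $\rho$ and effect size $\epsilon\ge e^{-\kappa/p}$. If $\|h_l-(f-1)\|\le c\epsilon$ for some $l$, then*

$$\mathbb P(\text{no rejection within }N\text{ trajectories})\le\frac{e^{-cN\epsilon^2}}{w_l\,\delta}.$$

*Proof:* See Appendix B.

**Remark 1.** Take as probes all step functions on finitely many rational boxes with rational values in $[-M,M]$. They approximate $f-1$ in $L^2$ of any finite Borel measure. Hence a single test is consistent against every alternative in part 2, with no smoothness assumption. If $f$ is specified, then $C\epsilon^{-2}\log(1/\delta)$ trajectories make both error probabilities at most $\delta$.

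**Theorem 2 (Impossibility Below the Threshold).** *Fix $\rho\in(-1,1)$ and $\kappa>\Gamma\kappa_*(\rho)$. For all small $p$:*

1. *The class contains two models with scalar states and exactly the same law of $(T,X_{0:T})$. One satisfies $H_0$. The other has $f(x)=1+x$, persistence at most $\rho$, and effect size at least $e^{-\kappa/p}$.*
2. *Let $\epsilon\le1/4$. Suppose a test has both error probabilities at most $\delta$ against alternatives with effect size at least $\epsilon$ and persistence at most $\rho$. Then $N\ge\log(1/(4\delta))/(16\epsilon^2)$, even if $f$ is specified and there is no confounding.*

*Proof:* See Appendix C.

**Remark 2.** The obstruction in part 1 is not a brief transient. The state receives fresh noise for $p^{-3/2}$ steps, which covers the whole trajectory with probability tending to 1. For the dynamic class, the causal model of the pair has no confounder at all.

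## V. RESULTS

We now apply the method to causal discovery. The results in this section are theoretical.

### A. The Size of the Threshold

For $\rho=0$, the dynamic and static thresholds are $e^{-(\pi/2+o(1))/p}$ and $e^{-(\pi^2/2+o(1))/p}$. As $\rho\to1$, we have $\kappa_*(\rho)\sim1-\rho$. The dynamic exponent is then the number of relaxation times of the state that fit into $1/p$ steps.

### B. Conditional Tests and Causal Parents

Consider a static model with $1\le f\le M$, and a finite set $\mathcal G$ of candidate functions with values in $[1,M]$. Define

$$d(g)^2:=\operatorname{Var}(f_T/g_T).$$

This vanishes exactly when $g$ is correct up to scale, almost surely. We say that $g$ is *$\gamma$-excited* if

$$\mathbb E\big[(f_T/g_T-f_{T-1}/g_{T-1})^2;\,T\ge1\big]\ge\gamma\,d(g)^2 .\tag{4}$$

Fix a resolution $\epsilon$ and a grid $\mathcal S\subset[1/M,M]$ of mesh $c\epsilon$. We *accept* $g\in\mathcal G$ if

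$$\frac1N\sum_{i=1}^N\big[\Psi^i_g(h)-c_1h(X^i_{T^i})^2\big]\le c_2\epsilon^2\quad\text{for all }h=\frac{g'}{s'g}-1,\ \ g'\in\mathcal G,\ s'\in\mathcal S .$$

**Theorem 3 (Learning the Causal Mechanism).** *Fix $\gamma\in(0,1]$. There are constants $p_0,c,c_1,c_2,C$ and a filter (2) with the following property. Let $p\le p_0$ and $e^{-\gamma/(M^3p)}\le\epsilon\le1$, and suppose $\sup|g_0-f|\le c\epsilon$ for some $g_0\in\mathcal G$. Then, with probability at least $1-C|\mathcal G|^2\epsilon^{-1}e^{-cN\epsilon^2}$:*

1. *every $g$ with $d(g)\le c\epsilon$, including $g_0$, is accepted;*
2. *every $\gamma$-excited $g$ with $d(g)\ge\epsilon$ is rejected.*

*Proof:* See Appendix D.

Declare a coordinate to be a parent of the event if every accepted $g$ depends on it. This tests its independence from the event, given the other coordinates *and the hidden confounder*. If $g_0$ depends only on true parents, no false parent is declared. If, in addition, every candidate that omits a parent is $\gamma$-excited with $d(g)\ge\epsilon$, the parents are recovered exactly. For binary states and at most $k$ parents, discretizing the values of $f$ gives the sample size

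$$N=C\epsilon^{-2}\big(k\log n+2^k\log(C/\epsilon)+\log(1/\delta)\big).$$

**Remark 3.** Process noise implies (4). Suppose that, given $U$ and the past, the coordinates on which $f/g$ depends always have a density in $[1/\Lambda,\Lambda]$ with respect to a fixed probability measure. Let $v$ be the variance of $f/g$ under that measure, and let $A=\mathbb E\sum_t\lambda_tS_t\ge1/M$. The left side of (4) is at least $(A-p)v/\Lambda$, while $d(g)^2\le M\Lambda Av$. So $\gamma=1/(2M\Lambda^2)$ works when $p\le1/(2M)$.

## VI. CONCLUSION AND FUTURE WORK

First-event data separate causation from slow hidden confounding down to an exponentially small effect size. We found the exact exponent for both static and dynamic confounders, and a test that attains it.

Our constants are not optimized, and the guarantees require $p$ to be small. The model excludes censoring, deterministic time-of-day changes in baseline risk, and confounders that respond to the state. The thresholds in those settings remain open, as does the extension of Theorem 3 to dynamic confounders.

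## REFERENCES

[1] C.-Y. Chiu, K. Kulkarni, S. Sastry. "Towards dynamic causal discovery with rare events: A nonparametric conditional independence test." arXiv:2211.16596.

[2] A. M. Christgau, L. Petersen, N. R. Hansen. "Nonparametric conditional local independence testing." arXiv:2203.13559.

[3] J. Shi, R. D. Shah. "Conditional independence testing in time series." arXiv:2609.20772.

[4] N. Gnecco, N. Meinshausen, J. Peters, S. Engelke. "Causal discovery in heavy-tailed models." *Ann. Statist.*, 2021.

[5] J. Bodik, N. Thams. "Extreme proxies for causal identification: Deconfounding with outliers." arXiv:2610.34002.

[6] F. Dominici, A. McDermott, T. Hastie. "Improved semiparametric time series models of air pollution and mortality." *JASA*, 2004.

[7] M. Maclure. "The case-crossover design." *Am. J. Epidemiol.*, 1991.

[8] P. Allison, N. Christakis. "Fixed-effects methods for the analysis of nonrepeated events." *Sociol. Methodol.*, 2006.

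[9] S. Vines, C. P. Farrington. "Within-subject exposure dependency in case-crossover studies." *Stat. Med.*, 2001.

[10] Z. Shahn, M. Hernán, J. Robins. "A formal causal interpretation of the case-crossover design." arXiv:2005.00221.

[11] C. Brinch. "Nonparametric identification of the mixed hazards model with time-varying covariates." *Econometric Theory*, 2007.

[12] J. Hausman, T. Woutersen. "Estimating a semi-parametric duration model without specifying heterogeneity." *J. Econometrics*, 2014.

[13] G. Chamberlain. "Heterogeneity, omitted variable bias, and duration dependence." In *Longitudinal Analysis of Labor Market Data*, 1985.

[14] S. Bonhomme, K. Dano, B. Graham. "Moment restrictions for nonlinear panel data models with feedback." arXiv:2506.12569.

[15] G. Dhaene, M. Weidner. "Approximate functional differencing." arXiv:2301.13736.

[16] L. Davezies, X. D'Haultfœuille, L. Laage. "Identification and estimation of average causal effects in fixed effects logit models." Preprint, 2021.

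[17] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. "Approximate operator inversion for average effects in nonlinear panel models." arXiv:2605.05037.

[18] D. Sarason. "Generalized interpolation in $H^\infty$." *Trans. AMS*, 1967.

[19] D. N. Clark. "One dimensional perturbations of restricted shifts." *J. Analyse Math.*, 1972.

[20] A. Ramdas, P. Grünwald, V. Vovk, G. Shafer. "Game-theoretic statistics and safe anytime-valid inference." *Statist. Sci.*, 2023.

[21] Y. Polyanskiy, A. T. Suresh, Y. Wu. "Sample complexity of population recovery." *COLT*, 2017.

[22] B. Sz.-Nagy, C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. 1970.

[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. 2009.

## APPENDIX

### A. Preliminaries

**Lemma 1.** *On adapted processes, $\|K\|^2\le1+Mp$ and $\|K^j\|^2\le M$ for all $j$. In the static class,*

$$2\langle a-Ka,a\rangle\ge\mathbb E\sum_t\lambda_tS_t(a_t-a_{t-1})^2.\tag{5}$$

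*Proof:* If $g\equiv1$, then $\|K^ja\|^2\le\mathbb E\sum_tS_ta_t^2\,\mathbb E[\lambda_{t+j}\mid\mathcal F_t]$. By (A2), the conditional expectation is at most $M\lambda_t$. By (A1) and (A2), it is at most $(1+Mp)\lambda_t$ when $j=1$.

In the static class, use $2a_t(a_t-a_{t-1})=(a_t-a_{t-1})^2+a_t^2-a_{t-1}^2$. Since $\lambda_tS_t$ is nonincreasing, summation by parts gives (5). Since $g\ge1$, the right side of (5) is at least $\|a-Ka\|^2$. Expanding this square gives $\|Ka\|\le\|a\|$. ∎

**Proof of Proposition 1.** Write $L(a,\varphi)=\mathbb E\sum_tg_tS_ta_t\varphi(U_t)$. Let $a$ be bounded and adapted, and let $\varphi=Q^j\lambda$. By (A2),

$$0\le Q^j\lambda(U_t)\le P^j\lambda(U_t)\le M\lambda_t,\tag{6}$$

so the sums below converge absolutely. Summation by parts and conditioning on $\mathcal F_t$ give

$$L(a-Ka,\varphi)=\mathbb E\sum_ta_t\big(S_t\varphi(U_t)-S_{t+1}\varphi(U_{t+1})\big)=\mathbb E\sum_tS_ta_t\,(\varphi-P\varphi+f_t\lambda P\varphi)(U_t).$$

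Because $g\equiv1$ or $P=I$, we have $\varphi-P\varphi=g_t(\varphi-P\varphi)$. Also $f_t=g_t(1+r_t)$. Hence

$$L(Ka,\varphi)=L(a,Q\varphi)-L(ra,\lambda P\varphi).$$

Iterating,

$$L(K^jh,\lambda)=L(h,Q^j\lambda)-\sum_{i<j}L\big(rK^ih,\ \lambda PQ^{j-1-i}\lambda\big).$$

Since $0\le PQ^{j-1-i}\lambda\le p$, Cauchy–Schwarz and Lemma 1 bound each summand in absolute value by $p\sqrt M\|r\|\|h\|$. Multiply by $b_j$ and sum over $j$. Then (1) follows from

$$\mathbb E\Psi_g(h)=L(F(K)h,\lambda)+\langle F(K)h,r\rangle,\qquad |L(h,F(Q)\lambda)|\le\Delta\langle|h|,1\rangle.\qquad∎$$

### B. Methods

**Lemma 2.** *For $0<\eta<1$, the function $\Theta_\eta$ is analytic on $\operatorname{Re}y>-1$ and real on the real axis. It is bounded by $e^{\pi a/2}$ on that half-plane, and by $1$ on $\operatorname{Re}y\ge0$. As $\eta\to0$, it converges to $e^{-ay}$ uniformly on bounded sets. For real $y\ge1/\eta$,*

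$$\Theta_\eta(y)=\frac{\cos(\nu\operatorname{arcosh}(\eta y))}{\cosh(\pi\nu/2)}.\tag{7}$$

*Proof:* The cosine maps the strip $|\operatorname{Re}\zeta|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $\zeta$ and $-\zeta$. Since $\cosh(\nu\zeta)$ is even, (3) is analytic.

Suppose $\cos\zeta=\eta y$ with $\operatorname{Re}y\ge-s$ and $s\in[0,1]$. Then $\cos(\operatorname{Re}\zeta)\ge-\eta s$, so $|\operatorname{Re}\zeta|\le\frac\pi2(1+\eta s)$. Both bounds now follow from $|\cosh\nu\zeta|\le\cosh(\nu\operatorname{Re}\zeta)$.

The limit follows from $\arccos(\eta y)=\pi/2-\eta y+O(\eta^3)$. Taking $\zeta$ imaginary gives (7). ∎

**Proof of Proposition 2.** Note that $\kappa_*(\cos\alpha)=\alpha\tan(\alpha/2)$, which is continuous and increasing in $\alpha$. Choose $\alpha<\arccos\rho$ and $a$ with

$$\kappa/\Gamma<a<\alpha\tan(\alpha/2).$$

The unit disc corresponds to $\operatorname{Re}y>0$. On it, $W:=zB(z)$ satisfies $|W|\le(1+\beta)^{-4}<1$.

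*Part 3.* At $z=e^{i\omega}$ we have $F=(\cos\omega-\cos\alpha)\,2W/(1-W)$. Therefore

$$\operatorname{Re}(F+z)=\cos\alpha+(\cos\omega-\cos\alpha)\frac{1-|W|^2}{|1-W|^2}.\tag{8}$$

For $|\omega|\le\alpha$, this is at least $\cos\alpha$. For $\omega\in[\alpha,\pi]$, we have $y=i\cot(\omega/2)$, and uniformly

$$W=e^{i(\omega-a\cot(\omega/2))}+O(\beta)+o(1)\qquad(p\to0).$$

The phase lies in $[\alpha-a\cot(\alpha/2),\pi]$, whose left endpoint is positive. So the fraction in (8) is $O(\beta)+o(1)$. Negative $\omega$ follow by conjugation. Fixing $\beta$ small gives part 3 with $c_F=(\cos\alpha-\rho)/2$.

*Part 1.* By Parseval's identity and Cauchy–Schwarz, an analytic function $G=\sum_jG_jz^j$ on the disc satisfies

$$\sum_j(1+j)|G_j|\le C\sup(|G|+|G'|+|G''|).\tag{9}$$

By Lemma 2 and Cauchy's estimates, $\Theta,\Theta',\Theta''$ are bounded on $\operatorname{Re}y\ge0$, uniformly in $p$. So the first two $y$-derivatives of $B$ are $O(|1+y|^{-4})$. Since $d/dz=\frac12(1+y)^2\,d/dy$, its first two $z$-derivatives are bounded. The same holds for $F$, and (9) applies.

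*Part 2, static class.* Here $F(Q)\lambda=F(1-\lambda)\lambda$. The interval $z\in[1-p,1)$ corresponds to $y\ge1/\eta$. On it, (7) gives $|F|\le Ce^{-\pi a/p}$, which is at most $\Delta$ for small $p$.

*Part 2, dynamic class.* The argument for part 1 now bounds $F,F',F''$ by $Ce^{-a\operatorname{Re}y}$. On the disc $|z-(1-p)|<p$, we have $\operatorname{Re}y>1/p-1$. Writing $F(1-p+p\zeta)=\sum_k\tilde b_k\zeta^k$, we obtain from (9) that

$$\sum_k(1+k)|\tilde b_k|\le Ce^{-a/p}.$$

By (A1), $Q=(1-p)I+pV$ for a sub-Markov kernel $V$. By absolute convergence, $F(Q)=\sum_k\tilde b_kV^k$.

For $k\ge1$, put $j=\lceil k/p\rceil-1$; for $k=0$, put $j=0$. Then $k$ is a mode of the $\mathrm{Bin}(j,p)$ law, so it has probability at least $1/(j+1)\ge p/(k+1)$. The binomial expansion of $Q^j$ and (6) give

$$V^k\lambda(U_t)\le\frac{k+1}{p}\,Q^j\lambda(U_t)\le\frac{M(k+1)}p\lambda_t .$$

Thus $|F(Q)\lambda|(U_t)\le Cp^{-1}e^{-a/p}\lambda_t\le\Delta\lambda_t$ for small $p$. ∎

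**Lemma 3.** *For the filter of Proposition 2 and small $p$, we have $|\Psi_g(h)|\le C\sup|h|$ and $\mathbb E\Psi_g(h)^2\le C\|h\|^2$. There is also $c>0$ such that $\mathbb E\Psi_g(h)\ge\frac12c_F\|r\|^2$ whenever*

$$\langle Kr,r\rangle\le\rho\|r\|^2,\qquad\|r\|\ge\sqrt p\,e^{-\kappa/p},\qquad\|h-r\|\le c\|r\| .$$

*Proof:* Since $g\ge1$, the operator $K$ does not increase the supremum norm. By Lemma 1, $\|F(K)\|\le\sqrt MC_F$. These facts give the first two bounds.

By Lemma 1, $K'=K/(1+Mp)$ is a contraction. Moreover $\|K-K'\|\le Cp$, and

$$\|F(K)-F(K')\|\le\sum_j|b_j|\,jMp\sqrt M\le Cp.$$

Sz.-Nagy's dilation theorem [22] states that the powers of a Hilbert space contraction are compressions of the powers of a unitary operator. Hence $\langle K'^jr,r\rangle=\int z^j\,dm$ for all $j\ge0$, where $m$ is a positive measure on the unit circle of mass $\|r\|^2$. Integrating part 3 of Proposition 2 against $m$ gives

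$$\langle F(K)r,r\rangle\ge(\rho+c_F-Cp)\|r\|^2-\langle Kr,r\rangle\ge(c_F-Cp)\|r\|^2 .$$

Since $\Delta\le\sqrt p\,\|r\|$, inequality (1) yields $\mathbb E\Psi_g(h)\ge(c_F-Cc-C\sqrt p)\|r\|^2$. ∎

**Proof of Theorem 1.** Take $g\equiv1$, so that $Z_l=\Psi_1(h_l)-\Delta|h_l(X_T)|$. By Lemma 3, we can choose $\tau$ with $\tau|Z_l|\le1/2$ for all $l$.

Under $H_0$, we have $r=0$, and (1) gives $\mathbb EZ_l\le0$. So $E_N$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$.

Under the hypotheses of part 2, Lemma 3 gives $\mathbb EZ_l\ge c_F\epsilon^2/4$ and $\mathbb EZ_l^2\le C\epsilon^2$. For $|x|\le1/2$, we have $(1+x)^{-1}\le1-x+2x^2$. So, for a small constant $\tau$,

$$\mathbb E(1+\tau Z_l)^{-1}\le\exp(-\tau c_F\epsilon^2/8).$$

Failure to reject implies $\prod_{i\le N}(1+\tau Z_l^i)^{-1}>w_l\delta$. Markov's inequality completes the proof. ∎

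### C. Lower Bounds

**Proof of Theorem 2, part 1.** Choose $\alpha\in(\arccos\rho,\pi)$, $a>\alpha\tan(\alpha/2)$, and $\sigma\in(0,1)$ with $\Gamma a/\sigma<\kappa$. All limits are taken as $p\to0$.

*Step 1: Slow modes.* For a large constant $R$, we select zeros $y_k$ of an analytic function $\Xi$ that is bounded by 1 on $\operatorname{Re}y>0$.

- **Static class.** Let $\eta=\sigma p/2$, $\nu=a/\eta$, and $\Xi=\Theta_\eta$. Take $y_k=\eta^{-1}\cosh((k-\frac12)\pi/\nu)$ for $1\le k\le R\nu$. By (7), $2y_k|\Xi'(y_k)|\ge2\nu/\cosh(\pi\nu/2)$. Also $\sum_k2/y_k\to\frac{2a}\pi\int_0^{\pi R}\operatorname{sech}t\,dt$.
- **Dynamic class.** Let $\nu=a/(\sigma p)$ and $\Xi(y)=(e^{-ay}+e^{-\nu})/2$. Take $y_k=(\nu+i\pi k)/a$ for odd $k$ with $|k|\le R\nu$. Then $2\operatorname{Re}y_k\,|\Xi'(y_k)|=\nu e^{-\nu}$. Also $\sum_k2/y_k\to\frac a\pi\int_{-\pi R}^{\pi R}\frac{dt}{1+t^2}$.

In both cases, the limit $a_R$ of $\sum_k2/y_k$ tends to $a$ as $R\to\infty$. Fix $R$ with $a_R>\alpha\tan(\alpha/2)$. Relabel the zeros as $y_1,\dots,y_\ell$, where $\ell=O(1/p)$. They are distinct and closed under conjugation. Put $z_k=(y_k-1)/(y_k+1)$, and form the finite Blaschke product

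$$D(z)=\prod_k\frac{y_k-y}{y_k+y}=\prod_k\frac{z_k-z}{1-z_kz}.$$

Let $D_k$ be $D$ divided by the Blaschke factor $(y_k-y)/(\bar y_k+y)$. The maximum principle gives $|\Xi/D|\le1$, so

$$|D_k(z_k)|\ge2\operatorname{Re}y_k\,|\Xi'(y_k)|\ge e^{-\Gamma a/(\sigma p)}.\tag{10}$$

*Step 2: A fast sequence made of slow modes.* Since $|y_k|\ge c/p$, we have $D\to e^{-a_Ry}$ uniformly for bounded $y$. So, for $\omega\in[\alpha,\pi]$, the unimodular function $e^{i\omega}D(e^{i\omega})$ has continuous argument $\omega-a_R\cot(\omega/2)+o(1)$. This is negative at $\alpha$ and positive at $\pi$. Hence $zD(z)=1$ at $z=e^{\pm i\omega_0}$ for some $\omega_0\in(\alpha,\pi)$. Define

$$\phi(z)=\frac{1-zD(z)}{1-2z\cos\omega_0+z^2}=\sum_k\frac{c_k}{1-z_kz}.$$

The expansion holds because the quadratic cancels, leaving a polynomial of degree $\ell-1$ over $\prod_k(1-z_kz)$. The Taylor coefficients $\phi_j=\sum_kc_kz_k^j$ are real, and $\phi_0=1$.

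Let $(\cdot,\cdot)$ be the normalized $L^2$ inner product on the unit circle. For $G$ analytic on the closed disc, $(G,\phi)=\sum_kc_kG(z_k)$. In particular, $(D,\phi)=0$, and so

$$\big((z+\bar z-2\cos\omega_0)\phi,\ \phi\big)=(\bar z-D,\ \phi)=0 .$$

Rescale $\phi$ to have norm 1. Taking $G=D_k$ and using (10) bounds the coefficients. We obtain

$$\sum_j\phi_j^2=1,\qquad\sum_{j\ge1}\phi_j\phi_{j-1}=\cos\omega_0,\qquad|c_k|\le e^{\Gamma a/(\sigma p)}.\tag{11}$$

*Step 3: A common survival law.* Put $s_k=2/(py_k)$, so that $z_k=1-ps_k+O(p^2)$. We have $\operatorname{Re}s_k\ge c$. In the static case, $s_k\le\sigma$. In the dynamic case, $|s_k-\sigma|=\sigma$, so the $s_k$ lie in a fixed compact subset of the open disc $|s-\sigma'|<\sigma'$, where $\sigma'=(1+\sigma)/2$.

Let $u_0=c'p$ for a sufficiently small constant $c'\in(0,1-\sigma')$. Put $q=1-u_0$, $v_0=u_0/q$, $\mu_0=1$, and $\mu_k=z_k/\sqrt q$. For $k\ge1$, we then have $1-3p\le|\mu_k|\le1-cp$. Moreover:

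- **Static class.** The numbers $u_k:=1-q\mu_k$ lie in $[u_0,\sigma'p]$. Set $m_0=1-p$ and $m_k=p/\ell$.
- **Dynamic class.** We have $\mu_k=1-\sigma'p+\sigma'p\,\zeta_k$ with $|\zeta_k|\le1$. Set $m_0=1$ and $m_k=0$.

Let $\theta=2e^{-\kappa/p}$ and $J=\lceil p^{-3/2}\rceil$. For $\xi=(\xi_0,\dots,\xi_{J-1})\in\{\pm1\}^J$, with $\xi_i=0$ for $i\ge J$, define

$$Y_t=\theta\sum_{i\le t}\xi_i\,q^{-(t-i)/2}\phi_{t-i},\qquad G_t=q^t\Big(\sum_{k\ge0}m_k\mu_k^t-v_0\sum_{s<t}Y_s\Big).$$

Since $q^{-j/2}\phi_j=\sum_kc_k\mu_k^j$, the bound in (11) gives $\sum_t|Y_t|\le e^{-c/p}$. We construct two models that both satisfy

$$\mathbb P(\xi_{0:t},\,T=t)=2^{-\min(t+1,J)}(G_t-G_{t+1}).\tag{12}$$

In both, $X_t$ will be the same function $x_t$ of $\xi_{0:t}$. So (12) makes their observed laws equal.

*Step 4: The null model.* Define

$$m_0^\xi=m_0-v_0\theta\sum_{k\ge1}\frac{c_k}{1-\mu_k}\sum_i\xi_i,\qquad m_k^\xi=m_k+\frac{v_0\theta c_k}{1-\mu_k}\sum_i\xi_i\mu_k^{-i}\quad(k\ge1).$$

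The corrections are odd in $\xi$. Their absolute values sum to at most $e^{-c/p}$, by (11) and $|\mu_k|^{-J}=e^{O(p^{-1/2})}$. We claim that some null model satisfies

$$\mathbb P(\xi,\,T\ge t)=2^{-J}q^t\sum_{k\ge0}m_k^\xi\mu_k^t.\tag{13}$$

In the static case, let $U=(\xi,k)$ with probability $2^{-J}m_k^\xi>0$, and set $\lambda(U)=u_k$. This gives (13).

In the dynamic case, let the hidden state be $(\xi,l)$ with $l\in\{0,1,\dots\}$. The function $H(\xi,l)=m_0^\xi+\sum_{k\ge1}m_k^\xi\zeta_k^l$ is real by conjugate symmetry, and equals $1+O(e^{-c/p})$. Start at $(\xi,0)$ with probability $2^{-J}H(\xi,0)$. Let $Q$ give weight $q(1-\sigma'p)$ to staying, and weight $q\sigma'p\,H(\xi,l+1)/H(\xi,l)$ to increasing $l$ by one.

Set $\lambda=1-Q1=u_0+O(e^{-c/p})$ and $P=Q/(1-\lambda)$. Then (A2) holds, and (A1) holds because $c'+\sigma'<1$. The ratios of $H$ telescope along paths, so

$$\mathbb P(\xi,\,T\ge t)=2^{-J}q^t\,\mathbb E\,H\big(\xi,\mathrm{Bin}(t,\sigma'p)\big).$$

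This is (13).

Finally, the sum in (13) equals

$$\sum_{k\ge0}m_k\mu_k^t-v_0\theta\sum_i\xi_i\sum_{k\ge1}c_k\frac{1-\mu_k^{t-i}}{1-\mu_k}.$$

The terms with $i<t$ contribute $-v_0\sum_{s<t}Y_s$, and the term $i=t$ is zero. Apply this at $t$ and $t+1$, and sum over the signs $\xi_i$ with $i>t$. The terms containing those signs cancel, which gives (12).

*Step 5: The causal model.* From now on, $k$ ranges over the indices with $m_k>0$. Let $\xi$ be uniform. Independently, let $\lambda=u_k$ with probability $m_k$, constant in time. Take $f(x)=1+x$ on $[-\frac12,\frac12]$.

Put $v_k=u_k/(1-u_k)$ and $\Pi_{k,t}=\prod_{s<t}(1-v_kx_s)$. Then

$$\mathbb P(T\ge t\mid\xi)=q^t\sum_km_k\mu_k^t\Pi_{k,t}.$$

Dividing by $q^t$ and taking differences shows that this equals $G_t$ for all $t$ if

$$x_t\sum_{k\ge0}m_k\frac{v_k}{v_0}\mu_k^{t+1}\Pi_{k,t}=Y_t+\sum_{k\ge1}m_k\frac{1-\mu_k}{v_0}\mu_k^t(1-\Pi_{k,t}).\tag{14}$$

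We use (14) to define $x_t$ recursively, as a function of $\xi_{0:t}$.

Let $\Sigma_t=\sum_{s<t}|x_s|$, and suppose $\Sigma_t\le p$. Then $|1-\Pi_{k,t}|\le Cp\Sigma_t$. The ratios $v_k/v_0$ and $(1-\mu_k)/v_0$ are bounded, and $\sum_{k\ge1}m_k\le p$. So the coefficient of $x_t$ in (14) is $1+O(p)$, and

$$|x_t-Y_t|\le Cp|Y_t|+Cp^2(1-cp)^t\,\Sigma_t .\tag{15}$$

Summing (15) up to time $t$ gives $\Sigma_{t+1}\le2e^{-c/p}+Cp^2\le p$. By induction, the recursion is well defined and $|x_t|\le p$ for all $t$. This model therefore belongs to the class and satisfies (12).

*Step 6: Effect size and persistence.* Let $\langle a,a'\rangle_*=\mathbb E\sum_tu_0q^ta_ta'_t$. By (11) and independence of the signs,

$$\|Y\|_*^2=\theta^2(1-q^J),\qquad\langle KY,Y\rangle_*=\sqrt q\,\cos\omega_0\,\|Y\|_*^2 .$$

The delay has norm at most $\sqrt q$ in this space, so $\|\Sigma\|_*\le2\|x\|_*/u_0$. Then (15) gives $\|x-Y\|_*\le Cp(\|Y\|_*+\|x\|_*)$, and hence $\|x-Y\|_*=O(p\theta)$.

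The true weights satisfy

$$\mathbb E[\lambda S_t\mid\xi]=q^t\sum_km_ku_k\mu_k^t\Pi_{k,t}=u_0q^t(1+O(p)),$$

uniformly in $t$ and $\xi$. So the effect size is $\theta(1+o(1))\ge e^{-\kappa/p}$. The persistence is $\cos\omega_0+o(1)\le\cos\alpha+o(1)$, which is less than $\rho$ for small $p$. ∎

**Proof of Theorem 2, part 2.** Let $\lambda\equiv p/2$ and $X_t=2\epsilon(-1)^t$. Compare $f\equiv1$ with $f(x)=1+x$. The second model has effect size at least $\epsilon$ and persistence $-1+O(p)$. Under it, $\mathbb E(T+1)\le2/\lambda$.

The Kullback–Leibler divergence of the second model from the first is at most $4\epsilon^2\lambda/(1-\lambda)$ per step, and hence at most $16\epsilon^2$ per trajectory. By the Bretagnolle–Huber inequality [23], the two error probabilities of any test sum to at least $\frac12e^{-16N\epsilon^2}$. ∎

### D. Results

**Proof of Theorem 3.** Set $\rho=1-\gamma/(2M^2)$ and $\kappa=\gamma/M^2$. Since $\alpha\tan(\alpha/2)\ge1-\cos\alpha$, we have $\kappa<\pi\kappa_*(\rho)$. Use the static filter for these values, with $(p,M)$ replaced by $(Mp,M^2)$. Then $\Delta\le Mp\,\epsilon$.

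Fix $g\in\mathcal G$, and write $d=d(g)$ and $s=\mathbb E[f_T/g_T]\in[1/M,M]$. Replacing $(\lambda,f)$ by $(s\lambda,f/s)$ leaves the data unchanged, and gives a model with parameters $(Mp,M^2)$. We take norms in this representation, while $f$ still denotes the original function. Thus $r=f/(sg)-1$, and

$$d^2/M^2\le\|r\|^2\le Md^2/s .$$

For a probe $h$, put $Z=\Psi_g(h)-c_1h_T^2$ and $v^2=\mathbb Eh_T^2$. The probes are uniformly bounded, so Lemma 3 gives $|Z|\le C$ and $\mathbb EZ^2\le Cv^2$. For a small constant $\tau$,

$$\mathbb Ee^{\pm\tau Z}\le1\pm\tau\mathbb EZ+C\tau^2v^2.\tag{16}$$

*Rejection.* Suppose $g$ is $\gamma$-excited and $d\ge\epsilon$. By (4) and (5), $2\langle r-Kr,r\rangle\ge\gamma d^2/(Ms)$. Hence $\langle Kr,r\rangle\le\rho\|r\|^2$.

Choose $h=g_0/(s'g)-1$ with $|s'-s|\le c\epsilon$, so that $\sup|h-r|\le Cc\epsilon$. For all small $c$, Lemma 3 gives $\mathbb E\Psi_g(h)\ge c_3d^2$, and also $v^2\le C_3d^2$, where $c_3$ and $C_3$ do not depend on $c$.

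Set $c_1=c_3/(2C_3)$ and $c_2=c_3/8$. Then $\mathbb EZ\ge c_3d^2/2$, and for small $\tau$, (16) gives $\mathbb Ee^{-\tau Z}\le e^{-2\tau c_2\epsilon^2}$. By Markov's inequality, $g$ is accepted with probability at most $e^{-\tau c_2N\epsilon^2}$.

*Acceptance.* Suppose $d\le c\epsilon$. This covers $g_0$, because $d(g_0)\le\sup|f/g_0-1|\le c\epsilon$. For every probe, (1) gives $\mathbb E\Psi_g(h)\le Cv(\Delta+d)$. For small $\tau$, (16) yields

$$\mathbb Ee^{\tau Z}\le1+\tau\big(Cv(\Delta+d)-c_1v^2/2\big)\le e^{\tau C'(\Delta+d)^2}\le e^{\tau c_2\epsilon^2/2},$$

after decreasing $c$ and $p_0$. So a given probe rejects $g$ with probability at most $e^{-\tau c_2N\epsilon^2/2}$.

A union bound over the at most $C|\mathcal G|^2/\epsilon$ pairs of candidates and probes completes the proof. ∎
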